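# Asymptotically Optimal Scheduling for Networked Control Systems with Unequally Reliable Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how a shared channel should be scheduled when its $\ell$ nodes deliver packets with different probabilities $p_l$, independently over time. A protocol is judged by the maximum allowable transmission interval for which it guarantees stability in probability of all nonlinear loops with a given node-wise error growth rate $L$ and a given $\mathcal L_2$ gain $\gamma$. Let $T$ be the classical sampled-data bound for $(\gamma,L)$, and let $S=\sum_l1/p_l$. We first show that no causal protocol guarantees more than $T/S$. Next, we show that serving the node with the largest $p_l|e_l|^2$, where $e_l$ is its error, attains this limit as $S\min_lp_l\to\infty$. If $L\le\gamma$, this rule is always within a factor $7$ of the limit. Without dropouts it is the try-once-discard (TOD) protocol, whose guarantee is exactly $T/\ell$. With unequal probabilities, unweighted TOD can be far from optimal. If a fixed number $k$ of nodes are $\ell$ times less reliable than the rest, it loses a factor of exact order $\ell^{(2^k-1)/(2^{k+1}-1)}$.

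## 1. Introduction

In a networked control system (NCS), sensors and actuators are grouped into nodes that compete for one channel. The emulation approach designs the controller without the network, and then bounds the maximum allowable transmission interval (MATI) under which stability survives. The bound depends on the scheduling protocol. A standard choice is the try-once-discard (TOD) protocol [2], which serves the node with the largest network-induced error.

For reliable channels, the protocol is usually summarized by the contraction factor of one Lyapunov function [3]. Combining this factor with a Riccati equation gives the MATI bound of [4], whose single-node version is the sampled-data bound of [5]. Persistently exciting protocols are treated in [6]. For a known linear plant, less conservative values can be computed numerically [7].

For stochastic channels, sufficient conditions with one success probability were obtained in [8]. Node-dependent probabilities were treated in [9], for Poisson transmission times and for random-access or static protocols. Ren et al. [1] combined bounded transmission intervals with random dropouts and extended the bound of [4] to stability in probability. Their model lets each node have its own success probability, and their robot-arm example runs TOD with probabilities $0.2$, $0.4$ and $0.6$. Their MATI formula, however, sees only one aggregate probability.

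This raises a question that, to our knowledge, has not been studied. *When the nodes are unequally reliable, is the largest error still the right one to send, and what is the largest MATI that any protocol can guarantee?* We answer it for dropouts that are independent over time, in the worst case over the class of loops in Assumption 1.

First, we prove an upper limit that holds for all causal protocols. Second, we show that a reliability-weighted TOD protocol attains this limit asymptotically when no node dominates the load, and exactly when there are no dropouts. For large networks without a dominant node, the guarantee exceeds those of [1, 4] by an asymptotic factor of at least $\pi$. Third, we determine the exact order of the loss suffered by unweighted TOD when a fixed number of nodes are weak.

Some ingredients are borrowed. Weights in TOD go back to [2]. Multiplying urgency by success probability is the max-weight idea, used for age of information in [10]. The Riccati clock is from [4]. Our Lyapunov function attaches such a clock to each *rank* in the ordering of the errors, and has the form of a Lovász extension [11].

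Section 2 fixes notation, and Section 3 gives the model. Section 4 develops stability and instability tests for protocols. Section 5 states the optimality results, and Section 6 treats unweighted TOD. Sections 7 and 8 contain numerical values and conclusions. The theorems are proved in the appendices.

## 2. Preliminaries

We write $\mathbb R_+:=[0,\infty)$, $a_+:=\max\{a,0\}$, and $|\cdot|$ for the Euclidean norm. For a vector with $\ell$ blocks, $R_l$ is the map that sets block $l$ to zero. We repeatedly use that two locally Lipschitz functions of time have equal derivatives almost everywhere on the set where they coincide.

Given $\gamma>0$ and $L\ge0$, define
$$
F(\phi):=\gamma(1+\phi^2)+2L\phi,\qquad T:=\int_0^\infty\frac{d\phi}{F(\phi)}. \tag{1}
$$
The number $T$ is the bound of [5]. It is at most $\pi/(2\gamma)$, with equality for $L=0$. Let $\Theta:[0,T)\to\mathbb R_+$ solve $\Theta'=F(\Theta)$ with $\Theta(0)=0$. This function is increasing and convex.

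Solutions of stochastic hybrid systems are adapted and maximal, as in [1, 12].

**Definition 1.** A compact set $\mathcal A$ is *uniformly globally asymptotically stable in probability* (UGASp) if the following hold for each $\varepsilon>0$.

1. For each $\Delta>0$ there is $\delta>0$, and for each $\delta>0$ there is $\Delta>0$, such that every solution starting within $\delta$ of $\mathcal A$ stays within $\Delta$ of $\mathcal A$ with probability at least $1-\varepsilon$.
2. For all $\delta,\Delta>0$ there is $t^*$ such that, with probability at least $1-\varepsilon$, every solution starting within $\delta$ of $\mathcal A$ is within $\Delta$ of $\mathcal A$ at all hybrid times with $t+j\ge t^*$.

## 3. Stochastic Hybrid Model for NCS

### 3.1. Networked Control Configuration

Let $x$ collect the plant and controller states. Let $e=(e_1,\dots,e_\ell)$ be the difference between the held and the current signals, partitioned by node. With a clock $\tau$ and constants $0<\tau_{\rm miati}\le\tau_{\rm mati}$, the NCS is
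$$
\begin{aligned}
&\dot x=f(x,e),\quad \dot e=g(x,e),\quad\dot\tau=1, &&\tau\in[0,\tau_{\rm mati}],\\
&x^+=x,\quad e^+=\upsilon_\sigma R_\sigma e+(1-\upsilon_\sigma)e,\quad \tau^+=0, &&\tau\in[\tau_{\rm miati},\tau_{\rm mati}],
\end{aligned}\tag{2}
$$
where $f$ and $g$ are continuous. The target set is $\mathcal A:=\{0\}\times\{0\}\times[0,\tau_{\rm mati}]$.

### 3.2. Communication Network and Protocol

At each transmission the protocol selects a node $\sigma$. Then $\upsilon\in\{0,1\}^\ell$ is drawn independently of the past and of $\sigma$, with $\mathbf P\{\upsilon_l=1\}=p_l\in(0,1]$. We set
$$
S:=\sum_{l=1}^\ell\frac1{p_l},\qquad \underline p:=\min_lp_l,\qquad P_{\rm f}:=1-\underline p .
$$
Thus $S$ is the mean number of attempts needed to deliver one packet from every node.

A *protocol* is any causal rule for selecting $\sigma$. It may use the whole past, the maps $f$ and $g$, and randomization. Two memoryless protocols are of special interest, with ties broken in any causal way:
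$$
\text{TOD: }\ \sigma\in\arg\max_l|e_l|,\qquad\qquad \text{WTOD: }\ \sigma\in\arg\max_l\,p_l|e_l|^2 .
$$
They coincide when all $p_l$ are equal.

### 3.3. Guaranteed MATI

**Assumption 1.** There exist a locally Lipschitz, positive definite and radially unbounded function $V(x)$, continuous functions $H_l(x,e)\ge0$, and a continuous positive definite function $\varrho(x,e)$ such that, for all $e$ and almost all $x$,
$$
|g_l(x,e)|\le L|e_l|+H_l(x,e),\qquad l=1,\dots,\ell, \tag{3}
$$
$$
\langle\nabla V(x),f(x,e)\rangle\le-\varrho(x,e)-\sum_lH_l^2(x,e)+\gamma^2|e|^2. \tag{4}
$$

We denote by $\mathcal C(\gamma,L)$ the class of all such pairs $(f,g)$ with $\ell$ nodes, of any dimensions.

**Remark 1.** Assumption 1 is a node-wise version of [1, Assumptions 3–4] with $W=|e|$. It bounds the speed of each node instead of the growth of $|e|$ alone, and it lets $H_l$ depend on $e$.

The assumptions of [1] are commonly verified through a bound $|g|\le L|e|+H(x)$, together with (4) for $H^2$ in place of $\sum_lH_l^2$. Every such system belongs to $\mathcal C(\gamma+L,0)$. To see this, take $H_l=|g_l|$, multiply $V$ by $1+L/\gamma$, and use
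$$(La+b)^2\le(1+L/\gamma)b^2+L(\gamma+L)a^2 .$$
The same inequality gives $\mathcal C(\gamma,L)\subset\mathcal C(\gamma+L,0)$. $\square$

**Definition 2.** The *guaranteed MATI* of a protocol is the supremum of all $h$ such that $\mathcal A$ is UGASp for every system in $\mathcal C(\gamma,L)$ and all $0<\tau_{\rm miati}\le\tau_{\rm mati}\le h$. For the two protocols above it is denoted by $\tau^*_{\rm TOD}$ and $\tau^*_{\rm WTOD}$. Its supremum over all protocols is $\tau^*_{\rm opt}$.

## 4. Stochastic Scheduling Protocols

This section gives two tests that involve only the vector $r:=(|e_1|,\dots,|e_\ell|)$.

### 4.1. A Stability Test

The first test is a supermartingale argument of the kind used in [1, 12].

**Proposition 1.** Consider TOD or WTOD. Let $Y:[0,h]\times\mathbb R_+^\ell\to\mathbb R_+$ be locally Lipschitz and lie between two positive multiples of $|r|^2$. Suppose that the following hold.

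(a) Along every locally Lipschitz curve with $\dot\tau=1$ and $|\dot r_l|\le Lr_l+u_l$, where $u_l\ge0$, we have $\frac{d}{dt}Y\le|u|^2-\gamma^2|r|^2$ almost everywhere.

(b) For all $(\tau,r)$ and every node $\sigma$ that the protocol can select at $r$,
$$p_\sigma Y(0,R_\sigma r)+(1-p_\sigma)Y(0,r)\le Y(\tau,r).$$

Then the guaranteed MATI is at least $h$.

*Proof.* By continuity, (4) holds everywhere for the Clarke derivative of $V$. Put $U:=V+Y$ and $u_l:=H_l$. Then $\dot U\le-\varrho$ during flows, so solutions do not escape in finite time.

Let $U_0$ be the initial value of $U$, and let $U_j$ be its value just after jump $j$. By (b), $(U_j)$ is a nonnegative supermartingale. Hence $\mathbf P\{\sup U\ge b\}\le U_0/b$ for every $b>0$, which gives item 1 of Definition 1.

Now fix $0<a<b$, and let $\underline\varrho>0$ be the minimum of $\varrho$ on $\{a/2\le U\le b\}$. A flow interval that follows a jump and starts with $U\in(a,b]$ lowers $U$ by at least $\varepsilon_0:=\min\{a/2,\underline\varrho\,\tau_{\rm miati}\}$. The first index $j\ge1$ with $U_j\notin(a,b]$ therefore has mean at most $1+U_0/\varepsilon_0$.

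The exit is upwards with probability at most $U_0/b$. After a downward exit, $U$ ever reaches a level $b'$ with probability at most $a/b'$. Taking $b$ large and $a$ small, and applying Markov's inequality to the exit index, gives item 2. $\blacksquare$

### 4.2. An Instability Test

The second test converts a way of moving the errors into an actual plant. Let $\mathcal B:=\prod_l[0,M_l]$, and let $c:\mathcal B\to\mathbb R_+^\ell$ be Lipschitz, with $c_l(r)=0$ whenever $r_l=M_l$. Then $\mathcal B$ is invariant for $\dot r=c(r)$. Define
$$
J(r):=\gamma^2|r|^2-\sum_l\big(c_l(r)-Lr_l\big)_+^2 .
$$
Up to the term $\varrho$, this is the rate at which (4) allows $V$ to grow while the errors move with velocity $c$.

**Proposition 2.** Let $\Psi:\mathcal B\to\mathbb R$ be continuous and let $h,\eta>0$. Suppose that
$$
\int_0^hJ(r(t))\,dt+p_\sigma\Psi(R_\sigma r(h))+(1-p_\sigma)\Psi(r(h))-\Psi(r(0))\ge\eta h \tag{5}
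$$
for every solution of $\dot r=c(r)$ in $\mathcal B$ and every node $\sigma$ that the protocol can select at $r(h)$. Then there exist a system in $\mathcal C(\gamma,L)$ and an initial state such that, under transmissions of period $h$, $|x(t)|\to\infty$ with probability at least $1/2$.

The system consists of a locally Lipschitz plant, a static controller and zero-order holds. The system and the initial state are the same for all protocols satisfying (5).

*Proof.* For $\Lambda>\max_lM_l$ and $\varepsilon\in(0,1)$, put
$$
\tilde c_l(r):=\frac{c_l(r)}{\sqrt{1-r_l^2/(4\Lambda^2)}},\qquad 
\tilde J(r):=(1-\varepsilon)\gamma^2|r|^2-\sum_l(\tilde c_l(r)-Lr_l)_+^2-\varepsilon .
$$
Fix $\Lambda$ large and $\varepsilon$ small so that $\tilde J\ge J-\eta/2$ on $\mathcal B$.

The plant state is $x=(y,\chi)\in\mathbb C^\ell\times\mathbb R$, with $\mathbb C$ identified with $\mathbb R^2$. Node $l$ transmits $y_l$, and the control input is the held value $\hat y$. Thus $e=\hat y-y$ and $g=-\dot y$. With $r_l:=\min\{|e_l|,M_l\}$ and $\psi:=\min\{1,(\chi-1)_+\}$, the plant is
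$$
\dot y_l=-(1-\psi)y_l+\psi\,\frac{\mathrm i\,\tilde c_l(r)\,y_l}{\max\{\Lambda,|y_l|\}},\qquad 
\dot\chi=-(1-\psi)\chi+\psi\tilde J(r).
$$
Inequality (3) holds with $H_l:=(1-\psi)|y_l|+\psi(\tilde c_l-Lr_l)_+$. By convexity,
$$H_l^2\le(1-\psi)|y_l|^2+\psi(\tilde c_l-Lr_l)_+^2 .$$
For $V:=|y|^2+|\chi|$ we have $\dot V=-(1-\psi)(2|y|^2+|\chi|)+\psi\tilde J$. Hence (4) holds with
$$
\varrho:=(1-\psi)(|y|^2+|\chi|)+\varepsilon\psi+\varepsilon\gamma^2|e|^2 .
$$

Start from $y_l=\Lambda$, $e=0$, $\tau=0$ and a large $\chi$. While $\chi\ge2$, the point $y_l$ moves along the circle of radius $\Lambda$ with speed $\tilde c_l$, and $\hat y_l$ is an earlier point of its path. If $\vartheta_l$ is the angle between them, then $|e_l|=2\Lambda\sin(\vartheta_l/2)$. Therefore $|e_l|\le M_l$ and
$$\tfrac d{dt}|e_l|=\tilde c_l\cos(\vartheta_l/2)=c_l(r).$$

Let $Z_j$ be the value of $\chi+\Psi(r)$ just after jump $j$, and let $Z_0$ be its initial value. Since $\tilde J$ and $\Psi$ are bounded, there is $Z^*$ such that $Z_j\ge Z^*$ forces $\chi\ge2$ throughout the next period. Until $Z_j<Z^*$, the increments of $Z_j$ are bounded, and by (5) their conditional mean is at least $\eta h/2$.

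For a small $s>0$ depending only on these bounds, the stopped process $\exp(-s(Z_j-j\eta h/4))$ is thus a supermartingale. The maximal inequality gives
$$
\mathbf P\{Z_j\ge Z^*+j\eta h/4\ \text{ for all }j\}\ge1-\exp(-s(Z_0-Z^*)).
$$
The right side exceeds $1/2$ when the initial $\chi$ is large. $\blacksquare$

## 5. Stability Analysis

We begin with the limit that applies to all protocols.

**Theorem 1.** For every $h>T/S$, there exist a system in $\mathcal C(\gamma,L)$ and an initial state such that, under transmissions of period $h$ and any protocol, $|x(t)|\to\infty$ with probability at least $1/2$. In particular,
$$\tau^*_{\rm opt}\le T/S .$$

*Proof.* See Appendix A. $\blacksquare$

To state the matching result, let $n:=\lceil\underline pS\rceil\le\ell$ and define
$$
w_1:=1+2\sqrt{P_{\rm f}},\qquad w_{i+1}:=w_i+1+P_{\rm f}/w_i,\qquad N:=w_n+P_{\rm f}.
$$
Since $w_i\ge i$, we have
$$
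N\le n+2\sqrt{P_{\rm f}}+P_{\rm f}(2+\ln n). \tag{6}
$$

**Theorem 2.** Consider the class $\mathcal C(\gamma,L)$.

(i) If all $p_l=1$, then $\tau^*_{\rm TOD}=\tau^*_{\rm opt}=T/\ell$.

(ii) If $L\le\gamma$, then for all success probabilities
$$
\frac{T}{7S}\le\frac{\underline p\,T}{N}\le\tau^*_{\rm WTOD}\le\tau^*_{\rm opt}\le\frac TS .
$$

(iii) For any fixed $\gamma$ and $L$, both $\tau^*_{\rm WTOD}$ and $\tau^*_{\rm opt}$ equal $(1-o(1))\,T/S$ as $\underline pS\to\infty$.

*Proof.* See Appendix B. $\blacksquare$

The condition $\underline pS\to\infty$ says that the weakest node accounts for a vanishing share of $S$. In that regime, memory, randomization and knowledge of the plant give no first-order improvement over WTOD in the worst case.

**Remark 2.** For TOD, the formula of [1] applies with $\rho=\sqrt{1-1/\ell}$, $\lambda=1$ and $P_{\rm s}=\underline p$. For $\underline p=1$ it is the bound of [4]. As $\ell\to\infty$, it is asymptotic to $\underline p/(2(\gamma+L)\ell)$. The ratio of $T/S$ to this value is
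$$
2(\gamma+L)T\cdot\frac{\ell}{\underline pS}.
$$
The first factor is at least $\pi$, because $F(\phi)\le(\gamma+L)(1+\phi^2)$. It equals $\pi$ for systems brought into the class through Remark 1. The second factor is at least $1$ and measures how unequal the nodes are. $\square$

## 6. Case Study: TOD with a Few Weak Nodes

Under unweighted TOD, a plant can keep the error of an unreliable node on top. Most attempts are then lost while the reliable nodes wait. The next theorem quantifies this effect. Put
$$
\alpha_k:=\frac{2^k-1}{2^{k+1}-1},\qquad\text{so that}\qquad \alpha_1=\tfrac13,\quad\alpha_2=\tfrac37,\quad\alpha_3=\tfrac7{15},\ \dots
$$

**Theorem 3.** Consider the class $\mathcal C(\gamma,L)$.

(i) Let $k\ge1$ and $\ell\ge2k$. Suppose that $k$ nodes have success probability $p$ and the others have success probability $q$, where $q/\ell\le p\le q$. Define
$$
\zeta:=\max\Big\{1,\frac{q^2}{p^2\ell}\Big\},\qquad\theta:=\frac q\ell\,\zeta^{-\alpha_k}.
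$$
Then
$$
\frac{2^{-k-4}\,\theta}{\gamma+L}\le\tau^*_{\rm TOD}\le\frac{16k\,\theta}{\gamma}.
$$

(ii) For arbitrary success probabilities,
$$\tau^*_{\rm TOD}\ge\frac{1}{8(\gamma+L)\sqrt{\ell\sum_lp_l^{-2}}}.$$

*Proof.* See Appendix C. $\blacksquare$

Fix $k$, $\gamma$ and $L$. In the setting of item (i) we have $\ell/q\le S\le(k+1)\ell/q$. By Theorems 1–2 and Remark 1, both $\tau^*_{\rm WTOD}$ and $\tau^*_{\rm opt}$ are then of order $q/\ell$. So TOD is optimal up to a constant as long as $q/p=O(\sqrt\ell)$, and it deteriorates beyond that point. At $p=q/\ell$,
$$
\frac{\tau^*_{\rm WTOD}}{\tau^*_{\rm TOD}}\ \asymp\ \ell^{\alpha_k}.
$$
Since $\sum_lp_l^{-2}\le S^2$, item (ii) shows that the loss is $O(\sqrt\ell)$ for every choice of probabilities. As $\alpha_k\to1/2$, this exponent cannot be lowered.

## 7. Numerical Results

### 7.1. Batch Reactor

The benchmark in [1, Section 7.1] has two nodes and $g=A_2x+B_2e$, with $B_2=\operatorname{diag}(15.73,\,11.358)$. Hence (3) holds with $L=15.73$ and $H_l=|(A_2x)_l|$. With the gain $\gamma=15.9222$ reported there, (1) gives $T\approx0.06306$. We take equal probabilities, so that the first two bounds below concern the same TOD protocol.

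| $p_1=p_2$ | Bound of [1] | Theorem 2 | Limit $T/S$ |
|---|---|---|---|
| 1 | 0.0108 | 0.0315 | 0.0315 |
| 0.8 | 0.00801 | 0.0158 | 0.0252 |
| 0.5 | 0.00449 | 0.00765 | 0.0158 |

The last column is a limit for the whole class. Methods that use the full linear model, such as [7], can certify longer intervals for this particular plant.

### 7.2. A Large Heterogeneous Network

Let $\gamma=1$ and $L=0$. Take $90$ nodes with success probability $0.9$ and $10$ nodes with success probability $0.1$. Then $S=200$, $n=20$ and $N\approx24.61$.

The formula of [1] gives $5.0\times10^{-4}$ for TOD. Theorem 2 gives $6.38\times10^{-3}$ for WTOD, which is $81\%$ of the limit $T/S\approx7.85\times10^{-3}$.

## 8. Conclusion

For dropouts that are independent over time and loops satisfying Assumption 1, no protocol guarantees a MATI above $T/\sum_lp_l^{-1}$. Weighting the squared errors by the success probabilities attains this value asymptotically when no node dominates the load. Omitting the weights can cost a power of the number of nodes.

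With dropouts, the exact optimum for a fixed number of nodes remains open. Markovian dropouts and multi-hop networks are further directions.

## Appendix A. Proof of Theorem 1

We construct $c$ and $\Psi$ so that (5) holds for every node $\sigma$.

**Step 1: One node.** For $s\in[0,1]$, let $u(s)\ge0$ solve
$$
u^2+2Lsu+\gamma^2s^2=\gamma^2 .
$$
Then $u(1)=0$. Extend $u$ by zero to $[0,2]$, and put $v(s):=2\int_0^su$.

On $(0,1]$, the substitution $u=\gamma\phi s$ gives $s^2=\gamma/F(\phi)$. Integration by parts yields
$$
\max v=v(1)=\int_{s=0}^{1}\gamma\phi\,d(s^2)=\gamma\int_0^\infty\frac{\gamma\,d\phi}{F(\phi)}=\gamma^2T. \tag{A.1}
$$

Let $c^0(s):=Ls+u(s)$ on $[0,1]$ and $c^0(s):=L(2-s)$ on $[1,2]$. This function is continuous and nonnegative, and it vanishes at $2$. Moreover,
$$
\gamma^2s^2-(c^0(s)-Ls)_+^2+v'(s)c^0(s)\ge\gamma^2. \tag{A.2}
$$
Indeed, the left side equals $\gamma^2$ on $[0,1]$ and $\gamma^2s^2$ on $[1,2]$.

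Choose $\varepsilon>0$ with $(1-\varepsilon)Sh>T$. A sufficiently fine piecewise linear interpolant $c^1$ of $c^0$ is Lipschitz, is nonnegative, vanishes at $2$, and satisfies (A.2) with right side $(1-\varepsilon)\gamma^2$.

**Step 2: All nodes.** Define
$$
M_l:=\frac2{\sqrt{p_l}},\qquad c_l(r):=\frac{c^1(\sqrt{p_l}\,r_l)}{\sqrt{p_l}},\qquad\Psi(r):=\sum_l\frac{v(\sqrt{p_l}\,r_l)}{p_l}.
$$
By Step 1, $J+\dot\Psi\ge(1-\varepsilon)\gamma^2S$ along $\dot r=c(r)$. Whichever node is selected, (A.1) bounds the expected decrease of $\Psi$ at the transmission:
$$
p_\sigma\big(\Psi(r)-\Psi(R_\sigma r)\big)=v(\sqrt{p_\sigma}\,r_\sigma)\le\gamma^2T .
$$
Thus (5) holds with $\eta h=\gamma^2((1-\varepsilon)Sh-T)>0$, and Proposition 2 applies. $\blacksquare$

## Appendix B. Proof of Theorem 2

The upper bounds follow from Theorem 1. In Steps 1–3 we show that $\tau^*_{\rm WTOD}\ge h$ whenever there are numbers $a_0=0$ and $h<a_1<\dots<a_n<T$ with
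$$
\underline p\,\Theta(a_{j-1})+P_{\rm f}\,\Theta(a_j)\le\Theta(a_j-h),\qquad j=1,\dots,n. \tag{B.1}
$$
In Step 4 we choose these numbers.

**Step 1: The Lyapunov function.** Give node $l$ the mass $m_l:=\underline p/p_l\le1$ and the height $z_l:=r_l^2/m_l$. The total mass is $\underline pS\le n$, and WTOD selects a node of maximal height.

For $\tau\in[0,h]$, let $\phi(\tau,m):=\Theta(a_{\lceil m\rceil}-\tau)$ if $0<m\le n$, and $\phi(\tau,m):=0$ if $m\le0$. Define
$$
\Phi(\tau,m):=\int_0^m\phi(\tau,m')\,dm',\qquad\mu_r(s):=\sum_{l:\,z_l>s}m_l,\qquad 
Y(\tau,r):=\gamma\int_0^\infty\Phi(\tau,\mu_r(s))\,ds .
$$
Order the nodes by decreasing height. Starting from $0$, assign them consecutive intervals $I_l$ of lengths $m_l$. Summation by parts gives
$$
Y=\gamma\sum_l\bar\phi_l(\tau)\,r_l^2,\qquad\bar\phi_l(\tau):=\frac1{m_l}\int_{I_l}\phi(\tau,m)\,dm, \tag{B.2}
$$
for every ordering compatible with the heights. So $Y$ is a continuous selection of finitely many smooth functions, and it is locally Lipschitz. It lies between $\gamma\Theta(a_1-h)|r|^2$ and $\gamma\Theta(a_n)|r|^2$.

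**Step 2: Flows.** At almost every time, $\dot Y$ equals the derivative of (B.2) with a compatible ordering held fixed. Since $F$ is convex, Jensen's inequality gives $\dot{\bar\phi}_l\le-F(\bar\phi_l)$. Hence
$$
\frac d{dt}\big(\gamma\bar\phi_lr_l^2\big)\le-\gamma F(\bar\phi_l)r_l^2+2\gamma\bar\phi_lr_l(Lr_l+u_l)=u_l^2-\gamma^2r_l^2-(u_l-\gamma\bar\phi_lr_l)^2 .
$$
Summing over $l$ proves condition (a) of Proposition 1.

**Step 3: Jumps.** Let $\sigma$ have maximal height. For $s\ge z_\sigma$, both $\mu_r(s)$ and $\mu_{R_\sigma r}(s)$ vanish. For $0<s<z_\sigma$, a success changes $\mu:=\mu_r(s)$ into $\mu-m_\sigma$.

The function $\Phi(0,\cdot)$ is convex on $(-\infty,n]$, and $p_\sigma=\underline p/m_\sigma$ with $m_\sigma\le1$. Therefore
$$
\begin{aligned}
p_\sigma\big[\Phi(0,\mu)-\Phi(0,\mu-m_\sigma)\big]&\ge\underline p\,\big[\Phi(0,\mu)-\Phi(0,\mu-1)\big]\\
&=\int_0^\mu\underline p\,\big[\phi(0,m)-\phi(0,m-1)\big]dm\\
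&\ge\int_0^\mu\big[\phi(0,m)-\phi(h,m)\big]dm\\
&\ge\Phi(0,\mu)-\Phi(\tau,\mu),
\end{aligned}
$$
where the third line uses (B.1). Integrating over $s$ proves condition (b).

**Step 4: Choice of the $a_j$.**

*Item (i).* Here $P_{\rm f}=0$ and $n=\ell$. Given $h<T/\ell$, take $a_j=jh'$ with $h<h'<T/\ell$.

*Item (ii).* If $P_{\rm f}=0$, then $N=\ell$ and item (i) applies. Otherwise put $w_0:=\sqrt{P_{\rm f}}$, so that the recursion for $w_i$ also holds at $i=0$. Set
$$
h:=\frac{\underline pT}N,\qquad a_j:=T-\frac h{\underline p}\,(w_{n-j}+P_{\rm f}).
$$
Then $a_0=0$, $a_j-a_{j-1}>h$ and $a_n<T$.

Write $w=w_{n-j}$. In units of $h/\underline p$, the numbers $T-a_{j-1}$, $T-a_j$ and $T-a_j+h$ equal $(w+1)(w+P_{\rm f})/w$, $\,w+P_{\rm f}$ and $w+1$, respectively. Consequently
$$
\frac{\underline p}{T-a_{j-1}}+\frac{P_{\rm f}}{T-a_j}=\frac1{T-(a_j-h)}. \tag{B.3}
$$

With $\omega:=\sqrt{\gamma^2-L^2}$, we have $\gamma\Theta(T-b)+L=\omega\cot(\omega b)$ for $0<b\le T$, read as $1/b$ if $\omega=0$. The derivative of this expression with respect to $1/b$ is $(\omega b/\sin\omega b)^2$. It is nondecreasing in $b$, because $\omega T\le\pi/2$. So $\Theta(T-b)$ is concave in $1/b$, and (B.3) implies (B.1).

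Finally, (6) gives $N\le n+4+\ln n\le7\max\{1,n-1\}\le7\underline pS$.

*Item (iii).* Fix $T'\in(0,T)$ and $\varepsilon\in(0,1)$. Take $a_j:=jT'/n$ and $h:=(1-\varepsilon)\underline pT'/n$. Since $\ln\Theta'$ is uniformly continuous on $[0,T']$, for large $n$ we have $\Theta'(a_{j-1})\ge(1-\varepsilon)\Theta'(a_j)$ for all $j$. Convexity then gives
$$
\underline p\,[\Theta(a_j)-\Theta(a_{j-1})]\ge h\,\Theta'(a_j)\ge\Theta(a_j)-\Theta(a_j-h),
$$
which is (B.1). Since $n/(\underline pS)\to1$, letting $T'\to T$ and $\varepsilon\to0$ completes the proof. $\blacksquare$

## Appendix C. Proof of Theorem 3

In item (i), call the $k$ nodes with probability $p$ *weak* and the others *strong*.

**Step 1: A sequence of rates.** Note that $1\le\zeta\le\ell$. Put
$$
p_0:=\frac q{\sqrt{\ell\zeta}}=\min\Big\{p,\frac q{\sqrt\ell}\Big\},\qquad B:=\zeta^{1/(2^{k+1}-1)},\qquad b_j:=\frac{p_0}\theta B^{2^{k-j}}\quad(1\le j\le k).
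$$
Since $\theta^2\ell=p_0^2B$ and $\zeta^{\alpha_k}=B^{2^k-1}$, we obtain
$$
\theta b_1^2=q,\qquad\theta b_j^2=p_0b_{j-1}\quad(2\le j\le k),\qquad p_0b_k=\theta\ell. \tag{C.1}
$$
Also $b_k\le\dots\le b_1\le\ell$ and $\theta\ell\le q\le1$. Both bounds in item (i) rest on (C.1).

**Step 2: Upper bound in (i).** If $\zeta=1$, Theorem 1 and $S\ge\ell/q$ give $\tau^*_{\rm TOD}\le\pi\theta/(2\gamma)$. Assume now that $\zeta>1$, so that $p_0=p$. Let $h=K\theta/\gamma$ with $K>16k$.

We apply Proposition 2 with $M_l=1$ for strong nodes and $M_l=2$ for weak nodes. Let $d_1\le\dots\le d_k$ be the sorted values of $2-r_l$ over the weak nodes, and put $D:=\sum_jb_j^2d_j^2$. Define
$$
c_l:=\begin{cases}\gamma(1-r_l),&l\text{ strong},\\ \gamma\min\{b_1(2-r_l),\ \max_jb_jd_j\},&l\text{ weak},\end{cases}
\qquad
\Psi:=-\gamma\sum_{l\text{ strong}}(1-r_l)^2-\gamma k\sum_jb_jd_j^2 .
$$
The field $c$ is Lipschitz and nonnegative, and $c_l=0$ when $r_l=M_l$.

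Along $\dot r=c(r)$ we have $\dot d_j\le-\gamma b_jd_j$ almost everywhere, and $\sum_{l\text{ weak}}c_l^2\le\gamma^2kD$. Using $J\ge\gamma^2|r|^2-|c|^2$ and $\ell-k\ge\ell/2$, we get
$$
J+\dot\Psi\ge\gamma^2\sum_{l\text{ strong}}\big(r_l^2+(1-r_l)^2\big)+\gamma^2kD\ge\gamma^2(\ell/4+kD).
$$
Since $D$ is nonincreasing, the flow contributes at least $K\gamma\theta(\ell/4+kD)$ to the left side of (5). Here and below, $D$ and $d_j$ are evaluated at time $h$. It remains to bound the expected decrease of $\Psi$ at the transmission.

- If TOD selects a strong node, then every weak error is at most $1$, so $d_1\ge1$. The expected decrease is at most $\gamma q=\gamma\theta b_1^2\le\gamma\theta D$.
- If TOD selects a weak node, a success changes $(d_1,\dots,d_k)$ into $(d_2,\dots,d_k,2)$. By (C.1), the expected decrease is at most
$$
p\gamma k\Big(\sum_{j\ge2}b_{j-1}d_j^2+4b_k\Big)\le\gamma\theta k(D+4\ell).
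$$

In both cases (5) holds with $\eta h=\gamma\theta\ell(K/4-4k)>0$. Letting $K\downarrow16k$ gives the upper bound.

**Step 3: Lower bound in (i).** By Remark 1 it suffices to treat $\mathcal C(\Gamma,0)$, where $\Gamma:=\gamma+L$. Let $z_1\ge\dots\ge z_k$ be the sorted weak entries of $r$. In this step put
$$
\bar r:=|r|/\sqrt\ell,\qquad d_j:=(\bar r-z_j)_+,\qquad\beta_j:=2^{-j-1}b_j,
$$
$$
W:=\ell\bar r^2-\sum_j\beta_jd_j^2,\qquad Q:=|r|^2+\sum_j\beta_j^2d_j^2 .
$$
We claim that every node $\sigma$ selected by TOD satisfies
$$
p_\sigma\big[W(r)-W(R_\sigma r)\big]\ge2^{-k-1}\theta\,Q(r). \tag{C.2}
$$

Regard $W$ as a function of $(\bar r,z)$. Since $\sum_j\beta_j\le\ell/2$, we have $\partial W/\partial\bar r\ge\ell\bar r$. Note also that $r_\sigma\ge\bar r$.

If $\sigma$ is strong, a success leaves $z$ unchanged and lowers $W$ by at least $r_\sigma^2/2\ge\bar r^2/2$. As $\theta Q\le\theta(\ell+b_1^2)\bar r^2\le2q\bar r^2$, inequality (C.2) follows.

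If $\sigma$ is weak, then $d_1=0$, and a success changes $z$ into $(z_2,\dots,z_k,0)$. The accompanying decrease of $\bar r$ can only lower $W$ further. Hence
$$
W(r)-W(R_\sigma r)\ge\sum_{j\ge2}(\beta_{j-1}-\beta_j)d_j^2+\beta_k\bar r^2 .
$$
By (C.1) and $p\ge p_0$, we have $p(\beta_{j-1}-\beta_j)\ge2^{-j-1}\theta b_j^2\ge\theta\beta_j^2$ and $p\beta_k\bar r^2\ge2^{-k-1}\theta|r|^2$. This proves (C.2).

Now take $h:=2^{-k-4}\theta/\Gamma$ and $s:=8\Gamma\tau\le2^{-k-1}\theta$, and define
$$
Y:=\Gamma(W-sQ)=\Gamma\Big[(1-s)|r|^2-\sum_j\beta_j(1+s\beta_j)d_j^2\Big].
$$
Since $s\le1/8$ and $s\beta_j\le1/16$, we have $\frac{11}{32}\Gamma|r|^2\le Y\le\Gamma|r|^2$. Condition (b) of Proposition 1 follows from (C.2).

For condition (a), sorting is nonexpansive, so $|\dot d|\le(1+\sqrt{k/\ell})|u|\le2|u|$. The Cauchy–Schwarz inequality gives
$$
\dot Y\le\Gamma|u|\Big(2|r|+\tfrac{17}4\Big(\sum_j\beta_j^2d_j^2\Big)^{1/2}\Big)-8\Gamma^2Q\le5\Gamma|u|\sqrt Q-8\Gamma^2Q\le|u|^2-\Gamma^2|r|^2 .
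$$
Proposition 1 yields $\tau^*_{\rm TOD}\ge h$.

**Step 4: Item (ii).** Again work in $\mathcal C(\Gamma,0)$. Let $\hat r:=\max_lr_l$ and $a:=(\ell/\sum_lp_l^{-2})^{1/2}\le1$. Take $h:=a/(8\Gamma\ell)$, which is the claimed bound, and define
$$
Y:=\Gamma\Big(a\sum_l\frac{r_l^2}{p_l}-4\Gamma\tau\ell\,\hat r^2\Big).
$$
Since $4\Gamma\tau\ell\le a/2$, the function $Y$ lies between two positive multiples of $|r|^2$. Under TOD, the expected decrease of $Y(0,\cdot)$ at a transmission is $\Gamma a\hat r^2$, which gives condition (b). Finally,
$$
\dot Y\le\Gamma(2\sqrt\ell+a)\,\hat r\,|u|-4\Gamma^2\ell\hat r^2\le|u|^2-\Gamma^2\ell\hat r^2\le|u|^2-\Gamma^2|r|^2 .
$$
This is condition (a), and Proposition 1 completes the proof. $\blacksquare$
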